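# A Short Proof of Asymptotic Normality after Variable Selection for Linear Regression Imputation in Surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Missing survey responses are often filled in with predictions from a linear regression whose covariates are chosen from the data. An, Dagdoug and Haziza (2026) proved that, when this choice is consistent, the studentized imputed mean is asymptotically standard normal. We give a short, self-contained proof of their theorem, based on an exact weighting identity and one variance inequality for the sampling design. Two of the original hypotheses are not needed, including the condition on fourth-order inclusion probabilities. The same identity settles the other principal claim of that paper, that the true model eventually minimizes an oracle imputation loss. We show that this claim is false as stated, and we give a necessary and sufficient condition for its conclusion.

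**Keywords and phrases:** survey sampling, item nonresponse, regression imputation, model selection, variance estimation.

## 1. Introduction

When a sampled unit leaves a question unanswered, statistical agencies usually substitute a predicted value and proceed with the completed file. The resulting estimator varies with the sample, the response pattern and the fitted model, and a confidence interval must reflect all three. A further question arises when the covariates of the model are selected from the same data.

Inference under a fixed imputation model has a long history. The reverse approach to variance estimation is due to Fay (1991) and Shao and Steel (1999). Kim and Rao (2009) combined it with linearization, and the linearized variable used below is of their form. Normal limits from successive stages of randomization were combined by Schenker and Welsh (1988) and Chen and Rao (2007). The representation of regression estimators as weighted sums is classical in sampling (Särndal, Swensson and Wretman, 1992) and in causal inference (Kline, 2011; Chattopadhyay and Zubizarreta, 2023).

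The closest work is An, Dagdoug and Haziza (2026), hereafter ADH. Their main asymptotic results culminate in their Theorem 6, a central limit theorem for the studentized imputed mean after consistent model selection. Theirs is the only earlier proof known to us. It passes through four other theorems and more than a dozen lemmas. It uses the theory of statistics with estimated parameters (Randles, 1982), a matrix Chernoff inequality (Tropp, 2015), the four-index calculation of Breidt and Opsomer (2000), uniform integrability, and the limit theorem of Chen and Rao (2007). The four-index calculation requires a fourth-order design condition, which is also imposed in the later work of Dagdoug and Haziza (2026).

We make two contributions. The first is a proof of Theorem 6 of ADH, under fewer hypotheses, that uses none of these tools (Theorem 2). Three observations shorten the argument.

1. The linearization error is exactly the inner product of two vectors of order $N^{-1/2}$.
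2. The variance bound for linear statistics, applied row by row, also controls the quadratic variance estimator. No four-index sums arise.
3. Normalizing by a conditional variance removes the need to study the unconditional variance or its limit.

The second contribution concerns Theorem 1 of ADH, which asserts that the true model minimizes their imputation loss with probability tending to one. That statement cannot be proved as it stands: we give a counterexample (Proposition 2). We then determine exactly when its conclusion holds (Theorem 1). The central limit theorem does not depend on it.

Section 2 fixes the framework. Section 3 gives the weighting identity and its consequences for the loss, Section 4 treats the central limit theorem, and Section 5 closes with remarks on scope. The proofs are in the Appendix, where Sections A.1–A.3 contain the whole proof of Theorem 2.

## 2. Preliminaries

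### 2.1. The setup

We use the framework of ADH. The nested populations $U=U_v=\{1,\dots,N_v\}$, with $N=N_v\to\infty$, are generated by one i.i.d. sequence $(x_k,y_k,r_k)$, where $x_k\in\mathbb R^d$ and $d$ is fixed. The survey variable satisfies

$$
y_k=x_k^\top\beta+\epsilon_k,\qquad \mathbb E[\epsilon_k\mid x_k]=0,\qquad \mathbb E[\epsilon_k^2\mid x_k]=\sigma^2 .
$$

The response indicator $r_k$ satisfies $\mathbb P(r_k=1\mid x_k,y_k)=p(x_k)=:p_k\ge\rho>0$.

A sample $S\subset U$ of size $n$ has membership indicators $I_k$, inclusion probabilities $\pi_k$ and $\pi_{kl}$, and covariances $\Delta_{kl}=\pi_{kl}-\pi_k\pi_l$. The design may depend on the covariates and is non-informative: given the covariates, the families $(I_k)$, $(r_k)$ and $(\epsilon_k)$ are independent of one another. The sample splits into the respondents $S_r$, of size $n_r$, and the nonrespondents $S_m$. The target and its complete-data estimator are

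$$
\mu=\frac1N\sum_{k\in U}y_k,\qquad \widehat\mu_\pi=\frac1N\sum_{k\in S}\frac{y_k}{\pi_k}.
$$

A model is a nonempty set $\alpha\subseteq\{1,\dots,d\}$. The true model $\alpha^\star$ is the support of $\beta$ and belongs to the family $\mathcal A$ of candidates. A model is *correct* if it contains $\alpha^\star$, and *wrong* otherwise.

The following assumptions keep their labels from ADH and are understood almost surely.

- **(S1)** The law $\mathbb P_x$ of the covariates is absolutely continuous.
- **(S2)** $\|x_k\|\le C_0$.
- **(S3)** $\mathbb E[\epsilon_k^4\mid x_k]\le M_0$.
- **(D1)** $n/N\to f^\star>0$.
- **(D2)** $\pi_k\ge\lambda>0$ and $\pi_{kl}\ge\lambda^\star>0$.
- **(D3)** $n\max_{k\ne l}|\Delta_{kl}|\le\bar\Delta$.

### 2.2. Additional notation

Except in Proposition 2, we condition on the covariates. We fix a covariate sequence for which the assumptions hold, the empirical law converges weakly to $\mathbb P_x$, and $N^{-1}\sum_kp_k\to\mathbb E_x[p(x)]$. Almost every sequence qualifies. Thus $\mathbb P$ is the probability denoted $\mathbb P_{mpq}$ in ADH.

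The subscripts $m$, $p$ and $q$ indicate averaging over the errors, the sample and the response indicators, respectively, with the other two held fixed. Sums and maxima without a range run over $U$. The letter $C$ denotes constants independent of $v$, and $v$ is taken sufficiently large.

Let $\mathbb R^\alpha$ be the set of vectors in $\mathbb R^d$ that vanish outside $\alpha$. For a symmetric matrix $G$, let $G_\alpha^-$ be the inverse of its $\alpha\times\alpha$ block, padded with zeros to size $d\times d$. We set $G_\alpha^-=0$ if the block is singular. For positive definite $G$ and any vector $g$,

$$
GG_\alpha^-g-g\ \perp\ \mathbb R^\alpha. \tag{1}
$$

## 3. Weighting and optimal imputation

### 3.1. Linear regression imputation as weighting

Define

$$
\widehat A=\frac1N\sum_kI_kr_kx_kx_k^\top,\qquad \widehat b=\frac1N\sum_k\frac{I_k(1-r_k)}{\pi_k}x_k .
$$

Replacing $I_k$ by $\pi_k$ gives a pair $(A,b)$. Replacing also $r_k$ by $p_k$ gives a nonrandom pair $(\bar A,\bar b)$. Put

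$$
\widehat c_\alpha=\widehat A_\alpha^-\widehat b,\qquad c_\alpha=A_\alpha^-b,\qquad \bar c_\alpha=\bar A_\alpha^-\bar b .
$$

By Lemma 2 below, $\widehat A$ is positive definite with probability tending to one. Algebraic identities are stated on this event. Conventions on its complement do not affect our limits.

The least-squares coefficient and the imputed estimator under $\alpha$ are

$$
\widehat\beta_\alpha=\widehat A_\alpha^-\frac1N\sum_{k\in S_r}x_ky_k,\qquad
\widehat\mu_\alpha=\frac1N\Big(\sum_{k\in S_r}\frac{y_k}{\pi_k}+\sum_{k\in S_m}\frac{x_k^\top\widehat\beta_\alpha}{\pi_k}\Big).
$$

ADH assess a model by the loss $\mathcal L(\alpha)=\mathbb E_m[(\widehat\mu_\alpha-\widehat\mu_\pi)^2]$. Both the estimator and its loss can be expressed through the weights

$$
\widehat w_{k,\alpha}=r_k(1+\pi_k\widehat c_\alpha^\top x_k)-1 .
$$

Write $\widehat z_\alpha=\widehat A\widehat c_\alpha-\widehat b$ and $\widehat M(\alpha)=\widehat c_\alpha^\top\widehat A\widehat c_\alpha$. Define $\bar z_\alpha$ and $\bar M(\alpha)$ in the same way from $(\bar A,\bar b)$. By (1), both $\widehat z_\alpha$ and $\bar z_\alpha$ are orthogonal to $\mathbb R^\alpha$.

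**Proposition 1.** *For every model $\alpha$,*

$$
\widehat\mu_\alpha-\widehat\mu_\pi=\beta^\top\widehat z_\alpha+\frac1N\sum_{k\in S}\frac{\widehat w_{k,\alpha}\epsilon_k}{\pi_k}, \tag{2}
$$

*and consequently*

$$
N\mathcal L(\alpha)=N(\beta^\top\widehat z_\alpha)^2+\sigma^2\widehat M(\alpha)+\frac{\sigma^2}{N}\sum_{k\in S_m}\pi_k^{-2}. \tag{3}
$$

*If $\alpha$ is correct, then $\beta^\top\widehat z_\alpha=0$.*

*Proof.* See Appendix A.2.

Formula (3) recovers the bias–variance decomposition in Proposition 1 of ADH. The rest of this section is not used in Section 4.

### 3.2. When the true model is asymptotically optimal

Theorem 1 of ADH states that a minimizer of $\mathcal L$ equals $\alpha^\star$ with probability tending to one, for almost every covariate sequence. Its hypotheses are (S1)–(S2), (D1)–(D3) and a condition $(C_1)$. The latter requires, for each wrong $\alpha$, that the Schur complement of the $\alpha\times\alpha$ block of $\bar A$ have its least eigenvalue bounded away from zero.

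Condition $(C_1)$ follows from the other hypotheses. Indeed, the inverse of that Schur complement is a principal block of $\bar A^{-1}$, which is bounded by Lemma 2. The next example therefore satisfies all the hypotheses.

**Proposition 2.** *Let $x$ be uniform on $[-1,1]^3$, let $\epsilon$ be standard normal and independent of $x$, and let*

$$
p(x)=\tfrac12-\tfrac18\big(x^{(2)}+x^{(3)}\big),\qquad \beta=(1,h,-h)^\top,\qquad h=0.01 .
$$

*Use simple random sampling without replacement with a fixed sampling fraction $f\in(0,1]$. Let $\mathcal A$ contain $\{1\}$ and $\alpha^\star=\{1,2,3\}$. Then, under the joint law including the covariates,*

$$
\liminf_{v\to\infty}\ \Pr\big\{\mathcal L(\{1\})<\mathcal L(\alpha^\star)\big\}\ge0.98 .
$$

*Proof.* See Appendix A.4.

By dominated convergence, Theorem 1 of ADH would make this probability tend to zero. The faulty step in its proof infers $\lambda_{\max}(G-G')<0$ from $z^\top Gz<z^\top G'z$ for a single nonzero vector $z$. This implication fails in dimension two and above.

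In the example, the biases from two omitted covariates cancel, while omitting them still saves variance. This phenomenon is familiar from focused model selection (Claeskens and Hjort, 2003). The next result shows that a variance saving with a bias of order at most $N^{-1/2}$ is the only obstruction. We exclude the cases of no noise and no nonresponse, in which all correct models tie.

**Theorem 1.** *Assume (S1)–(S2), (D1)–(D3), $\sigma^2>0$ and $\mathbb E_x[p(x)]<1$. If*

$$
\frac{\max\{\bar M(\alpha^\star)-\bar M(\alpha),\,0\}}{1+N(\beta^\top\bar z_\alpha)^2}\longrightarrow0\qquad\text{for every wrong }\alpha\in\mathcal A, \tag{4}
$$

*then $\alpha^\star$ is the unique minimizer of $\mathcal L$ with probability tending to one. If (4) fails, the probability that $\alpha^\star$ is a minimizer does not tend to one.*

*Proof.* See Appendix A.4.

The numerator in (4) is bounded. The condition therefore holds, in particular, when the bias $\beta^\top\bar z_\alpha$ of each wrong candidate stays away from zero.

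## 4. Inference after variable selection

### 4.1. Equivalence with a linear statistic

Let $\alpha$ be correct. Set

$$
w_{k,\alpha}=r_k(1+\pi_kc_\alpha^\top x_k)-1,\qquad \eta_{k,\alpha}=y_k+w_{k,\alpha}\epsilon_k .
$$

The weights $w_{k,\alpha}$ are random only through the response indicators, and $\eta_{k,\alpha}$ is the linearized variable of ADH. Define

$$
D_\alpha=\frac1{\sqrt N}\sum_k\Big(\frac{I_k}{\pi_k}-1\Big)\eta_{k,\alpha},\qquad
W_\alpha=\frac1{\sqrt N}\sum_kw_{k,\alpha}\epsilon_k .
$$

**Proposition 3.** *Assume (S1)–(S2) and (D1)–(D3). For every correct $\alpha$,*

$$
\sqrt N(\widehat\mu_\alpha-\mu)=D_\alpha+W_\alpha+O_{\mathbb P}(N^{-1/2}).
$$

*Proof.* See Appendix A.3.

This is Theorem 3 of ADH with an explicit rate. The term $D_\alpha$ carries the sampling error, while $W_\alpha$ does not depend on the sample.

### 4.2. Estimation of the variance

For any model $\alpha$, let

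$$
\widehat\epsilon_{k,\alpha}=y_k-x_k^\top\widehat\beta_\alpha,\qquad
\widehat\eta_{k,\alpha}=y_k+\widehat w_{k,\alpha}\widehat\epsilon_{k,\alpha},\qquad
\widehat\sigma_\alpha^2=\frac{1}{n_r-|\alpha|}\sum_{k\in S_r}\widehat\epsilon_{k,\alpha}^{\,2}.
$$

For a nonrespondent, $\widehat\eta_{k,\alpha}=x_k^\top\widehat\beta_\alpha$, so this variable is observed throughout $S$. Since $\widehat w_{k,\alpha}^2=1-r_k+r_k(\pi_k\widehat c_\alpha^\top x_k)^2$, the variance estimator of ADH is

$$
\widehat V_T(\alpha)=\frac1{N^2}\sum_{k,l\in S}\frac{\Delta_{kl}}{\pi_{kl}}\frac{\widehat\eta_{k,\alpha}}{\pi_k}\frac{\widehat\eta_{l,\alpha}}{\pi_l}
+\frac{\widehat\sigma_\alpha^2}{N^2}\sum_{k\in S}\frac{\widehat w_{k,\alpha}^2}{\pi_k}. \tag{5}
$$

**Proposition 4.** *Assume (S1)–(S3) and (D1)–(D3). For every correct $\alpha$,*

$$
N\widehat V_T(\alpha)=\mathbb V_p(D_\alpha)+\mathbb V_m(W_\alpha)+o_{\mathbb P}(1).
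$$

*Proof.* See Appendix A.3.

The two variances on the right are random. The proposition does not require either to converge, and we never need their expectations.

### 4.3. Asymptotic normality and confidence intervals

**Theorem 2.** *Assume (S1)–(S3) and (D1)–(D3). Let the selected model $\widehat\alpha$ be consistent, that is, $\mathbb P(\widehat\alpha=\alpha^\star)\to1$. Suppose that*

*(i) $\displaystyle\sup_{t\in\mathbb R}\Big|\mathbb P_p\Big(\mathbb V_p(D_{\alpha^\star})^{-1/2}D_{\alpha^\star}\le t\Big)-\Phi(t)\Big|=o_{\mathbb P}(1)$, where $\Phi$ is the standard normal distribution function;*

*(ii) $\mathbb V_p(D_{\alpha^\star})\to c_3$ in probability, for a constant $c_3>0$.*

*Then*

$$
\frac{\widehat\mu_{\widehat\alpha}-\mu}{\sqrt{\widehat V_T(\widehat\alpha)}}\ \Longrightarrow\ \mathcal N(0,1).
$$

*Proof.* See Appendix A.3.

The variable $D_{\alpha^\star}/\sqrt N$ is the sampling error of the linearized estimator $N^{-1}\sum_{k\in S}\eta_{k,\alpha^\star}/\pi_k$. Hence (i) and (ii) are conditions (i) and (ii) in Theorem 6 of ADH, and the conclusion is the same. We have omitted their fourth-order assumption (D4), and their condition (iii) that two weighted Gram matrices converge.

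It follows that, for $0<a<1$, the interval $\widehat\mu_{\widehat\alpha}\pm\Phi^{-1}(1-a/2)\,\widehat V_T(\widehat\alpha)^{1/2}$ covers $\mu$ with probability tending to $1-a$.

## 5. Final remarks

Apart from hypothesis (i), the design enters our argument only through its first- and second-order inclusion probabilities. Some hypothesis like (i) is to be expected, since these probabilities do not determine asymptotic normality (Chen, 2026). Assumption (S1) is used only to ensure that $\mathbb P_x(\delta^\top x=0)=0$ for every $\delta\ne0$. The proofs therefore also allow an intercept.

As in ADH, the limits are for fixed $\beta$, and uniform coverage is not claimed (see Leeb and Pötscher, 2005). The assertion about minimal interval width in their Corollary 3 is not part of their Theorem 6, and we have not addressed it.

## Appendix A. Proofs

### A.1. Preliminary bounds

Let $H$ be the $N\times N$ matrix with entries $I_kI_lh_{kl}$, where $h_{kl}=\Delta_{kl}/(\pi_{kl}\pi_k\pi_l)$.

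**Lemma 1.** *Assume (D1)–(D3). Then $\|H\|_{op}\le C$, and every $a\in\mathbb R^N$ that does not depend on the sample satisfies*

$$
\text{(a)}\quad\mathbb V_p\Big(\sum_kI_ka_k\Big)\le C\sum_ka_k^2,\qquad\qquad
\text{(b)}\quad\mathbb V_p(a^\top Ha)\le C\sum_ka_k^4 .
$$

Part (a) is standard. A bound related to (b), in terms of squared row sums, appears in arXiv:2612.29917, equation (A.18). Here we deduce (b) from (a).

*Proof.* The symmetric matrices $(\Delta_{kl})$, $(h_{kl})$ and $H$ have diagonal entries bounded by $C$ and off-diagonal entries bounded by $C/N$. Their absolute row sums, and hence their operator norms, are bounded. This gives the first claim and (a).

For (b), put $\xi_k=I_k-\pi_k$. The symmetry of $h_{kl}$ gives

$$
a^\top Ha=K+\sum_kh_{kk}a_k^2\xi_k+\sum_k(I_k+\pi_k)\,a_k\sum_{l\ne k}h_{kl}a_l\xi_l ,
$$

where $K$ does not depend on the sample. By (a), the first sum has $L^2(\mathbb P_p)$ norm at most $C\|a\|_4^2$, and each inner sum has norm at most $C\|a\|_2/N$. Since $|I_k+\pi_k|\le2$, the triangle inequality yields

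$$
\mathbb V_p(a^\top Ha)^{1/2}\le C\|a\|_4^2+\frac CN\|a\|_1\|a\|_2\le C\|a\|_4^2 .
$$

The last step uses $\|a\|_1\le N^{3/4}\|a\|_4$ and $\|a\|_2\le N^{1/4}\|a\|_4$. ∎

**Lemma 2.** *Assume (S1)–(S2) and (D1)–(D3). Then $\liminf_v\lambda_{\min}(\bar A)>0$. For every $\alpha$, we have $\bar c_\alpha=O(1)$ and $\widehat A_\alpha^-=O_{\mathbb P}(1)$, and the differences $\widehat A-\bar A$, $\widehat c_\alpha-\bar c_\alpha$ and $c_\alpha-\bar c_\alpha$ are $O_{\mathbb P}(N^{-1/2})$.*

*Proof.* The pair $(\bar A,\bar b)$ is bounded, and

$$
\bar A\succeq\frac{\lambda\rho}N\sum_kx_kx_k^\top\longrightarrow\lambda\rho\,\mathbb E_x[xx^\top],
$$

which is positive definite by (S1). The entries of $(\widehat A,\widehat b)-(A,b)$ have mean square $O(1/N)$ by Lemma 1(a). So do those of $(A,b)-(\bar A,\bar b)$, because the $r_k$ are independent. Finally, $G\mapsto G_\alpha^-$ is bounded and Lipschitz on $\{\lambda_{\min}(G)\ge\gamma\}$ for each $\gamma>0$. ∎

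We also use the elementary estimate behind Lyapunov's theorem. For independent centered variables $Z_k$,

$$
\Big|\mathbb E\,e^{i\sum_kZ_k}-e^{-\frac12\sum_k\mathbb EZ_k^2}\Big|\le\sum_k\mathbb E|Z_k|^3 . \tag{6}
$$

To obtain it, compare each $Z_k$ with a centered normal variable of the same variance by a second-order Taylor expansion, and telescope the product of characteristic functions.

### A.2. The weighting identity

**Proof of Proposition 1.** The imputed values contribute

$$
\widehat b^\top\widehat\beta_\alpha=\frac1N\sum_{k\in S_r}(\widehat c_\alpha^\top x_k)y_k
$$

to $\widehat\mu_\alpha$. The ratio $\widehat w_{k,\alpha}/\pi_k$ equals $\widehat c_\alpha^\top x_k$ on $S_r$ and $-1/\pi_k$ on $S_m$. Therefore

$$
\widehat\mu_\alpha-\widehat\mu_\pi=\frac1N\sum_{k\in S}\frac{\widehat w_{k,\alpha}y_k}{\pi_k},\qquad
\widehat z_\alpha=\frac1N\sum_{k\in S}\frac{\widehat w_{k,\alpha}x_k}{\pi_k}. \tag{7}
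$$

Substituting $y_k=x_k^\top\beta+\epsilon_k$ gives (2). The weights do not involve the errors, so squaring and applying $\mathbb E_m$ gives (3). If $\alpha$ is correct, then $\beta\in\mathbb R^\alpha$, which is orthogonal to $\widehat z_\alpha$. ∎

### A.3. The central limit theorem

In this section the model is correct and its subscript is omitted.

**Proof of Proposition 3.** Let $u=N^{-1}\sum_{k\in S_r}x_k\epsilon_k$, so that $\mathbb E\|u\|^2\le\sigma^2C_0^2/N$. By (2),

$$
\widehat\mu=\frac1N\sum_{k\in S}\frac{y_k+\widehat w_k\epsilon_k}{\pi_k}
=\frac1N\sum_{k\in S}\frac{\eta_k}{\pi_k}+(\widehat c-c)^\top u .
$$

The first term on the right equals $\mu+(D+W)/\sqrt N$. The second is $O_{\mathbb P}(1/N)$ by Lemma 2. ∎

**Proof of Proposition 4.** We have $\widehat\beta-\beta=\widehat A_\alpha^-u=O_{\mathbb P}(N^{-1/2})$. Lemma 2 and (S2) then give

$$
\max_k|w_k|=O_{\mathbb P}(1),\qquad
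\max_k\big(|\widehat w_k-w_k|+|\widehat\epsilon_k-\epsilon_k|\big)=O_{\mathbb P}(N^{-1/2}). \tag{8}
$$

By (S3), $\sum_k\epsilon_k^4=O_{\mathbb P}(N)$. Hence $\sum_k\eta_k^4=O_{\mathbb P}(N)$ and $\|\eta\|_2=O_{\mathbb P}(\sqrt N)$. Also $\|\widehat\eta-\eta\|_2=O_{\mathbb P}(1)$, by (8) and the identity

$$
\widehat\eta_k-\eta_k=(\widehat w_k-w_k)\epsilon_k+\widehat w_k(\widehat\epsilon_k-\epsilon_k).
$$

The first term of (5), multiplied by $N$, is therefore

$$
\frac{\widehat\eta^\top H\widehat\eta}N=\frac{\eta^\top H\eta}N+o_{\mathbb P}(1)=\mathbb V_p(D)+o_{\mathbb P}(1).
$$

The first equality uses $\|H\|_{op}\le C$. The second is Chebyshev's inequality under $\mathbb P_p$: the design mean of $\eta^\top H\eta/N$ is $\mathbb V_p(D)$, and its design variance is $O_{\mathbb P}(1/N)$ by Lemma 1(b).

For the second term of (5), remove the hats by (8) and apply Chebyshev's inequality. Using Lemma 1(a) and (S3), respectively, we get

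$$
\frac1N\sum_{k\in S}\frac{\widehat w_k^2}{\pi_k}=\frac1N\sum_kw_k^2+o_{\mathbb P}(1),\qquad
\frac1N\sum_{k\in S_r}\widehat\epsilon_k^{\,2}=\sigma^2\frac{n_r}N+o_{\mathbb P}(1).
$$

Since $n_r/N\ge\operatorname{Tr}(\widehat A)/C_0^2$, Lemma 2 gives $N/n_r=O_{\mathbb P}(1)$, and so $\widehat\sigma^2=\sigma^2+o_{\mathbb P}(1)$. The result follows because $\mathbb V_m(W)=\sigma^2N^{-1}\sum_kw_k^2$ and $N^{-1}\sum_kw_k^2=O_{\mathbb P}(1)$. ∎

**Proof of Theorem 2.** The statistics computed under $\widehat\alpha$ and under $\alpha^\star$ coincide with probability tending to one, so we work with $\alpha^\star$. Put

$$
\tau^2=c_3+\mathbb V_m(W).
$$

This variable depends only on the response indicators and is at least $c_3$. By Proposition 4 and (ii), $N\widehat V_T/\tau^2\to1$ in probability. By Proposition 3 and Slutsky's lemma, it suffices to show that $(D+W)/\tau\Rightarrow\mathcal N(0,1)$.

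Fix $t\in\mathbb R$ and set $s=t/\tau$, so that $|s|\le|t|/\sqrt{c_3}$. Every subsequence has a further subsequence along which (i) and (ii) hold almost surely. Along it, the design law of $D$ converges weakly to $\mathcal N(0,c_3)$, so its characteristic function converges uniformly on bounded intervals. Hence

$$
\mathbb E_pe^{isD}=e^{-s^2c_3/2}+o_{\mathbb P}(1).
$$

Next, (6) under $\mathbb P_m$, together with (S3) and (8), gives

$$
\big|\mathbb E_me^{isW}-e^{-s^2\mathbb V_m(W)/2}\big|\le C|s|^3N^{-1/2}\max_k|w_k|^3=o_{\mathbb P}(1).
$$

Both remainders are bounded by 2, so they tend to zero in mean. Averaging first over the sample and then over the errors, we obtain

$$
\mathbb E\,e^{is(D+W)}
=\mathbb E\big[e^{isW}\,\mathbb E_pe^{isD}\big]
=\mathbb E\big[e^{-s^2c_3/2}\,\mathbb E_me^{isW}\big]+o(1)
=\mathbb E\,e^{-s^2\tau^2/2}+o(1).
$$

As $s\tau=t$, the limit is $e^{-t^2/2}$. Lévy's continuity theorem completes the proof. ∎

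### A.4. The optimal imputation model

**Proof of Proposition 2.** All third-order moments of $x$ vanish and $\mathbb E_x[xx^\top]=\mathrm{Id}/3$. Thus $\bar A\to(f/6)\,\mathrm{Id}$ and $\bar b\to(0,1,1)^\top/24$ almost surely. With $\alpha=\{1\}$, Lemma 2 gives

$$
\widehat M(\alpha)\to0,\qquad \widehat M(\alpha^\star)\to\frac1{48f}
$$

in probability. The first coordinate of $\widehat z_\alpha$ is zero, so by (7),

$$
\beta^\top\widehat z_\alpha=\frac h{Nf}\sum_{k\in S}\widehat w_{k,\alpha}\big(x_k^{(2)}-x_k^{(3)}\big).
$$

Let $\mathcal G$ be generated by $(I_k,\,r_k,\,x_k^{(1)},\,x_k^{(2)}+x_k^{(3)})_{k\in U}$. The weights $\widehat w_{k,\alpha}$ and $\widehat M(\alpha)$ are $\mathcal G$-measurable. Given $\mathcal G$, the differences $x_k^{(2)}-x_k^{(3)}$ are independent, symmetric and bounded by 2. Hence

$$
\mathbb E\big[N(\beta^\top\widehat z_\alpha)^2\mid\mathcal G\big]
\le\frac{4h^2}{Nf^2}\sum_{k\in S}\widehat w_{k,\alpha}^2
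\le4h^2\Big\{\frac1f+\widehat M(\alpha)\Big\}.
$$

The conditional Markov inequality and bounded convergence give

$$
\limsup_v\ \Pr\Big\{N(\beta^\top\widehat z_\alpha)^2\ge\frac1{50f}\Big\}\le200h^2=0.02 .
$$

On the other hand, $\widehat M(\alpha^\star)-\widehat M(\alpha)>1/(50f)$ with probability tending to one. The claim follows from (3). ∎

Theorem 1 requires one further lemma, which describes the fluctuations of the bias.

**Lemma 3.** *Under the assumptions of Theorem 1, fix a model $\alpha$ and a vector $\theta\notin\mathbb R^\alpha$. Let $T_v=\sqrt N\,\theta^\top(\widehat z_\alpha-\bar z_\alpha)$. Every subsequence has a further subsequence along which $T_v$ converges in law to a variable with an everywhere positive density.*

*Proof.* Put $\delta=\theta-\bar A_\alpha^-\bar A\theta$. This vector is bounded and agrees with $\theta$ outside $\alpha$, so it may replace $\theta$ in $T_v$. By (1), $\bar A\delta\perp\mathbb R^\alpha$, and Lemma 2 gives

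$$
\delta^\top\widehat A(\widehat c_\alpha-\bar c_\alpha)=\delta^\top(\widehat A-\bar A)(\widehat c_\alpha-\bar c_\alpha)=O_{\mathbb P}(1/N).
$$

With the bounded nonrandom numbers $e_k=\delta^\top x_k$ and $g_k=\pi_k^{-1}+\bar c_\alpha^\top x_k$, it follows that

$$
T_v=\frac1{\sqrt N}\sum_k(I_k-\pi_k)e_k\big(p_kg_k-\pi_k^{-1}\big)+\frac1{\sqrt N}\sum_kI_k(r_k-p_k)e_kg_k+o_{\mathbb P}(1).
$$

Call the first two terms $T_v'$ and $T_v''$. The first depends only on the sample and is tight by Lemma 1(a). The same lemma gives $\mathbb V_q(T_v'')=\omega_v^2+o_{\mathbb P}(1)$, where

$$
\omega_v^2=\frac1N\sum_k\pi_kp_k(1-p_k)e_k^2g_k^2 .
$$

Pass to a subsequence along which $T_v'\Rightarrow T'$, $\omega_v\to\omega\ge0$ and $\delta\to\delta_\infty$. Here $\delta_\infty\neq0$, since it agrees with $\theta$ outside $\alpha$. By (6), $\mathbb E_qe^{itT_v''}=e^{-t^2\omega^2/2}+o_{\mathbb P}(1)$. Therefore $T_v\Rightarrow T'+\omega Z$, with $Z$ standard normal and independent of $T'$.

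It remains to show that $\omega>0$. Since $\bar b^\top\bar c_\alpha\ge0$ and $\pi_k\le1$, every $\varepsilon>0$ satisfies

$$
\frac1N\sum_k(1-p_k)\le\frac1N\sum_k(1-p_k)g_k
\le\frac CN\,\#\{k:|e_k|\le\varepsilon\}+\frac{\omega_v}{\varepsilon\sqrt{\lambda\rho}} .
$$

The last step bounds $|g_k|$ by $|e_kg_k|/\varepsilon$ when $|e_k|>\varepsilon$ and applies the Cauchy–Schwarz inequality. If $\omega=0$, weak convergence of the empirical covariate law yields

$$
0<1-\mathbb E_x[p(x)]\le C\,\mathbb P_x\big(|\delta_\infty^\top x|\le2\varepsilon\big).
$$

By (S1), the right side tends to zero with $\varepsilon$, a contradiction. ∎

**Proof of Theorem 1.** As $\mathcal A$ is finite, we compare $\alpha^\star$ with one candidate $\alpha\ne\alpha^\star$ at a time.

*Correct models.* By (1), $\widehat c_{\alpha^\star}^\top\widehat A(\widehat c_\alpha-\widehat c_{\alpha^\star})=\widehat c_{\alpha^\star}^\top(\widehat z_\alpha-\widehat z_{\alpha^\star})=0$. Thus (3) gives

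$$
N\{\mathcal L(\alpha)-\mathcal L(\alpha^\star)\}=\sigma^2(\widehat c_\alpha-\widehat c_{\alpha^\star})^\top\widehat A(\widehat c_\alpha-\widehat c_{\alpha^\star})\ge0 .
$$

Fix $j\in\alpha\setminus\alpha^\star$. Equality forces $\widehat z_{\alpha^\star}=\widehat z_\alpha$, so the $j$th coordinate of $\widehat z_{\alpha^\star}$ vanishes. Apply Lemma 3 to $\alpha^\star$ and the $j$th coordinate vector. A tie requires $T_v$ to take one specified nonrandom value, depending on $v$. Its probability tends to zero, because distribution functions converge uniformly when their limit is continuous.

*Wrong models.* Let $m_v=\sqrt N\,\beta^\top\bar z_\alpha$ and $\kappa_v=\bar M(\alpha^\star)-\bar M(\alpha)$. Take $T_v$ from Lemma 3 with $\theta=\beta$. By (3) and Lemma 2,

$$
N\{\mathcal L(\alpha)-\mathcal L(\alpha^\star)\}=(m_v+T_v)^2-\sigma^2\kappa_v+o_{\mathbb P}(1).
$$

Every subsequence has a further subsequence along which $m_v\to m\in[-\infty,\infty]$, $\kappa_v\to\kappa\in\mathbb R$ and $T_v\Rightarrow T$, where $T$ has a positive density. Along it, both $\mathbb P\{\mathcal L(\alpha)\le\mathcal L(\alpha^\star)\}$ and $\mathbb P\{\mathcal L(\alpha)<\mathcal L(\alpha^\star)\}$ converge to

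$$
\Pr\{(m+T)^2<\sigma^2\kappa\}.
$$

This limit is positive exactly when $m$ is finite and $\kappa>0$. That is also exactly when the ratio in (4) has a positive limit along the subsequence. Both assertions follow. ∎
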